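# Mean Count Is Not Feasibility: The Exact Satisfiability Threshold for Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier that gives one label to all views of each training object looks invariant, but in high dimension it can do so by chance. Rotondo, Pastore and Gherardi predicted that this possibility vanishes at a critical number of objects per dimension, which they estimated by counting dichotomies and by replica calculations. We prove that the transition exists and determine it, for any number of views and any positive definite matrix of overlaps between them. The threshold $\alpha_\star$ is the point at which a Parisi variational formula becomes $-\infty$. It is always strictly below the point where the mean number of admissible dichotomies starts to decay, so there is a range in which that mean is exponentially large and a typical sample admits none. The two points agree to first order for small objects. If a fixed classifier splits an object with probability $p$, then $\alpha_\star\sim p^{-1}\log(1/p)$ as $p\to0$, uniformly over the number and geometry of the views.

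## 1 Introduction

Training data often arrive in groups that must share a label, such as crops of one image or translations of one sentence. A classifier respects this structure when it is constant on every group. The requirement involves no labels, yet it removes classifiers, and enough groups can remove all of them.

Rotondo, Pastore and Gherardi (2020) asked when this happens for linear classifiers in $\mathbb R^N$ and $\alpha N$ randomly oriented objects of a fixed shape. They predicted a *data-driven satisfiability transition* beyond the usual storage capacity. Its position has been estimated from a mean-field recursion for the number of admissible dichotomies, and from annealed, replica-symmetric and one-step replica calculations (see also Pastore et al., 2020; Pastore, 2021). These methods give different values. To our knowledge, neither the position nor the existence of a limiting threshold has been established.

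The obstacle is that the labels are free. Each labeling defines a convex feasibility problem, but the solution set is a union of exponentially many correlated convex pieces.

We prove three things. First, the transition is sharp, and its position is given by a variational formula (Theorem 4). The same argument settles the companion transition for classifiers with a margin (Corollary 5). Second, the counting prediction is strictly too large for every shape, although for pairs its recursion gives the mean exactly (Theorem 6). Third, the threshold for small objects depends to first order only on the probability that a classifier splits an object (Theorem 7).

**Positioning.** With prescribed labels, capacity is classical for points (Cover, 1965; Gardner, 1988; Shcherbina and Tirozzi, 2003) and has been developed for manifolds (Chung et al., 2018; Slatton et al., 2026). Those problems are convex. The recursion for groups is due to Rotondo, Cosentino Lagomarsino and Gherardi (2020).

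Our free-energy formula has the form predicted by full replica symmetry breaking for perceptrons (Györgyi and Reimann, 2000; Franz et al., 2017; Montanari and Zhou, 2024). We prove it because we need vector-valued constraints, and we claim no priority for its scalar case. The upper bound adapts the contact-point argument of Mourrat (2021) and the spherical computation of Crisanti and Sommers (1992) and Talagrand (2006). The lower bound follows the scheme of Aizenman et al. (2003), with the removal of a dimension treated as one more random constraint. The explicit bounds of Section 5 parallel those of Stojnic (2013) and Montanari et al. (2024) for the negative perceptron.

## 2 Objects are cones, not points

Fix $k\ge2$ and a positive definite $k\times k$ correlation matrix $\Gamma$. Object $\mu\le P$ is the matrix $X_\mu=\Gamma^{1/2}Z_\mu$, where the $Z_\mu\in\mathbb R^{k\times N}$ have independent standard Gaussian entries. Its rows are its $k$ views, and their normalized inner products are $\Gamma+o(1)$. In the *rigid model* the inner products are exactly $\Gamma$: the matrix $Z_\mu$ is replaced by $\sqrt N(Z_\mu Z_\mu^\top)^{-1/2}Z_\mu$. We use the Gaussian model unless stated otherwise.

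A classifier $w\in S^{N-1}$ is constant on object $\mu$ when
$$X_\mu w\in K:=(0,\infty)^k\cup(-\infty,0)^k .$$
The sample is *satisfiable* if one $w$ does this for all $\mu$. The labels that such a $w$ assigns form an *admissible dichotomy*. For $g\sim N(0,\Gamma)$ put $p=\mathbb P(g\notin K)$ and $\psi=1-p$. Every classifier splits a fresh object with probability $p$, so agreement on the sample is always overfitting.

| quantity | meaning | role |
|---|---|---|
| $\alpha=P/N$ | objects per dimension | load |
| $p$ | probability of splitting an object | size of an object |
| $\alpha_{\rm count}$ | load at which the mean count starts to decay | predicted threshold |
| $\alpha_\star$ | value defined in (3) | true threshold |

A *path* $q$ consists of an integer $r\ge1$ and numbers
$$0=m_0<m_1<\dots<m_{r+1}=1,\qquad 0=q_0\le q_1\le\dots\le q_r<q_{r+1}=1 .$$
We identify it with the step function equal to $q_l$ on $[m_l,m_{l+1})$. For $\phi:\mathbb R^k\to[-\infty,\infty)$ bounded above, set $Y_{r+1}=\phi$ and
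$$Y_{l-1}(x)=\frac1{m_l}\log\mathbb E\exp\Big(m_lY_l\big(x+\sqrt{q_l-q_{l-1}}\,g\big)\Big),\qquad V_\phi(q)=Y_0(0).\tag{1}$$
Let $\lambda_r=1-q_r$ and $\lambda_{l-1}=\lambda_l+m_l(q_l-q_{l-1})$, and define
$$S(q)=\frac12\sum_{l=0}^r n_l\log\lambda_l,\qquad n_0=\frac1{m_1},\quad n_l=\frac1{m_{l+1}}-\frac1{m_l}\ \ (l\ge1).\tag{2}$$
The $n_l$ sum to one, and only $n_0$ is positive. Writing $V_K$ for the case $\phi=\log\mathbf 1_K$, put
$$\mathcal G(\alpha)=\inf_q\{\alpha V_K(q)+S(q)\},\qquad \alpha_\star=\sup\{\alpha:\mathcal G(\alpha)>-\infty\}.\tag{3}$$
Since $V_K\le0$, the function $\mathcal G$ is nonincreasing.

Throughout, $dw$ is the uniform probability on the sphere, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Constants $c,C$ do not depend on $N$.

## 3 The free-energy law

We first replace the constraint by a bounded potential. The proof uses two facts from spin-glass theory (Panchenko, 2013, Chapter 2; Panchenko and Talagrand, 2007).

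**(F1)** The Ruelle cascade with parameters $m_1,\dots,m_r$ is a random probability $(v_a)$ on the leaves $a\in\mathbb N^r$ of a rooted tree. Let $a\wedge a'$ be the length of the common initial segment of two leaves. Put i.i.d. marks on the non-root vertices, and let $Y_a$ be a fixed real function of the marks leading to $a$, with $\mathbb Ee^{Y_a}<\infty$. Then:

- The mean of $\log\sum_av_ae^{Y_a}$ is obtained by applying $m_l^{-1}\log\mathbb E\exp(m_l\,\cdot)$ to the mark at level $l$, for $l=r,\dots,1$.
- Its variance is bounded in terms of $(m_l)$ alone.
- Two samples from the weights proportional to $v_ae^{Y_a}$ satisfy $a\wedge a'\ge l$ with averaged probability $1-m_l$.

**(F2)** Let $\langle\cdot\rangle_N$ be random probability measures on unit spheres, and let $R_{ab}=w^a\cdot w^b$ be the overlaps of independent samples. Suppose the overlap array converges in law to an array satisfying the Ghirlanda–Guerra identities
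$$n\,\mathbb E[FR_{1,n+1}^j]=\mathbb EF\;\mathbb ER_{12}^j+\sum_{b=2}^n\mathbb E[FR_{1b}^j]$$
for all $n\ge2$, $j\ge1$ and continuous $F=F((R_{ab})_{a,b\le n})$. Then $R_{12}\ge0$ in the limit. If $\bar q$ is its quantile function and paths $q^{(n)}$ tend to $\bar q$ in $L^1$, the off-diagonal array is the limit in law of the arrays $q^{(n)}_{a\wedge a'}$ sampled from the corresponding cascades.

In the setting of (F2), for bounded continuous $\phi$ and $i$ fresh objects,
$$\lim_N\mathbb E\log\Big\langle\exp\sum_{\mu\le i}\phi(X_\mu w)\Big\rangle_N=i\lim_nV_\phi(q^{(n)}).\tag{4}$$
To see this, approximate the logarithm uniformly by polynomials. Each moment of the bracket is the mean of a continuous function of finitely many overlaps. So (F2) replaces the array by a cascade, where (F1) gives the value $iV_\phi(q^{(n)})$.

Formula (4) also holds for $i=k=1$ and $\phi(b)=-b^2/2\sigma^2$. Here Jensen's inequality bounds $-\log\langle e^\phi\rangle$ in $L^2$, uniformly over the measure. Adding a small constant to $e^\phi$ therefore causes a uniformly small error.

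**Proposition 1 (Larger overlaps lower the value).** *Let $\phi$ be smooth and bounded, with bounded derivatives and $|\Gamma^{1/2}\nabla\phi|\le L$. For any paths $q,q'$,*
$$V_\phi(q')-V_\phi(q)\le\frac{L^2}2\max_{0\le u\le1}\int_u^1(q-q').$$

*Proof.* A level with zero increment does not change (1), so we may assume that the paths share $(m_l)$. Consider the Gaussian walk $(x_l)$ in (1), with step $l$ tilted by the density $\exp\big(m_l(Y_l(x_l)-Y_{l-1}(x_{l-1}))\big)$. Differentiating (1) in $x$ shows that $\nabla Y_l(x_l)$ is a martingale. Hence $c_l=\mathbb E|\Gamma^{1/2}\nabla Y_l(x_l)|^2$ is nondecreasing and lies in $[0,L^2]$. Differentiating in $q_l$ and integrating by parts gives
$$\partial_{q_l}V_\phi=-\tfrac12(m_{l+1}-m_l)c_l .$$
Along the segment from $q$ to $q'$, the derivative of $V_\phi$ is thus $\frac12\int(q-q')c$, with $c$ a nondecreasing function taking values in $[0,L^2]$. Writing $c$ as an integral of the indicators of its level sets proves the bound. ∎

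**Theorem 2 (Free energy of vector constraints).** *Let $k\ge1$, let $\phi$ be bounded and Lipschitz, and let $P/N\to\alpha>0$. Then*
$$\frac1N\,\mathbb E\log\int\exp\sum_{\mu\le P}\phi(X_\mu w)\,dw\;\longrightarrow\;\inf_q\{\alpha V_\phi(q)+S(q)\}.$$
*Deviations of the logarithm from its mean by $\varepsilon N$ have exponentially small probability.*

*Proof.* The last claim is the bounded-differences inequality. Both sides are Lipschitz in $\phi$ for the supremum norm, so we may take $\phi$ as in Proposition 1. Making $P$ Poisson with mean $\alpha N$ changes the left side by $o(1)$.

*Step 1: an enlarged model.* Fix a path $q$, its cascade $(v_a)$, and independent standard Gaussian marks $z_{a|l}\in\mathbb R^N$. Let $H_j$, $j\ge1$, be independent centered Gaussian fields with covariance $(w\cdot w')^j$, and put $s=N^{2/5}$. For $t\in[0,\alpha]$, $\Delta\in[0,\infty)^r$ and $x\in[0,3]^{\mathbb N}$, take a Poisson$(tN)$ number of objects and set
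$$Z=\sum_av_a\int\exp\Big(\sum_\mu\phi(X_\mu w)+\sum_{l=1}^r\big(\sqrt{N\Delta_l}\,z_{a|l}\cdot w-\tfrac12N\Delta_l\big)+s\sum_j2^{-j}x_jH_j(w)\Big)dw .$$
Let $f=\mathbb E\log Z$, and let $\langle\cdot\rangle$ be the Gibbs measure on pairs $(w,a)$. Poisson differentiation and Gaussian integration by parts give
$$\begin{aligned}
\partial_tf&=N\,\mathbb E\log\langle e^{\phi(X_0w)}\rangle,\\
\partial_{\Delta_l}f&=-\tfrac N2\,\mathbb E\langle R_{12}\mathbf 1\{a^1\wedge a^2\ge l\}\rangle,\\
\partial_{x_j}f&=s^24^{-j}x_j\big(1-\mathbb E\langle R_{12}^j\rangle\big),
\end{aligned}\tag{5}$$
where $X_0$ is a fresh object and derivatives at the boundary are one-sided. In particular, $x$ changes $f$ by only $O(s^2)=o(N)$.

We have $\operatorname{Var}\log Z\le CN$, uniformly in the parameters. The cascade and its marks contribute $O(1)$ by (F1). The objects contribute $O(N)$ by the Poincaré inequality for Poisson processes, and the fields $H_j$ contribute $O(s^2)$ by the Gaussian one.

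Put $y=N^{1/4}/s$. For $x_j\in[1,2]$, let $D_j$ be the centered second difference of $f$ in $x_j$ with step $y$. The Gibbs variance of $H_j$ has mean $4^js^{-2}\partial_{x_j}^2f$. Since $\log Z$ is convex in $x_j$, comparison with difference quotients gives
$$\mathbb E|\partial_{x_j}\log Z-\partial_{x_j}f|\le(D_j+C\sqrt N)/y .$$
Therefore
$$e_j:=\frac1s\,\mathbb E\big\langle|H_j-\mathbb E\langle H_j\rangle|\big\rangle\le\frac{C_j}{s^2}\Big(\sqrt{\partial_{x_j}^2f}+\frac{D_j+\sqrt N}y\Big).\tag{6}$$
This tends to zero if $\partial_{x_j}^2f=O(s^2)$ and $D_j=O(s^2y^2)$. Integration by parts in $\mathbb E\langle FH_j(w^1)\rangle-\mathbb E\langle F\rangle\,\mathbb E\langle H_j\rangle$ shows that the $j$-th Ghirlanda–Guerra identity holds with error $O(e_j)$.

*Step 2: the contact point.* Fix $\varepsilon>0$, put $Q_l=\int_{m_l}^1q$, and consider
$$\Psi=f+\frac N2\sum_l\Delta_lQ_l-Nt\,(V_\phi(q)+\varepsilon)-10s^2\sum_j4^{-j}(x_j-1)^2 .$$
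Bounding $z\cdot w$ by $|z|$ and applying (F1) with Gaussian concentration gives
$$\frac\Psi N\le C+\sum_l\Big(\sqrt{\Delta_l}-\tfrac12(1-q_r)(1-m_l)\Delta_l\Big).$$
Also $\Psi\ge0$ at $(t,\Delta,x)=(0,0,\mathbf 1)$. So the continuous function $\Psi$ attains its maximum, at a point whose $\Delta$ is bounded uniformly in $N$.

By (5), each $x_j$ at this point lies in $[1,10/9]$. Maximality in $x_j$ gives $\partial_{x_j}^2f\le20s^2$ and $D_j\le20s^2y^2$. By (6), every subsequential limit of the overlap array at the maximizer satisfies (F2).

Suppose that $t>0$ at the maximizer for infinitely many $N$, and pass to such a limit, with quantile function $\bar q$. Since $\partial_t\Psi\ge0$, equations (4) and (5) give
$$\lim_nV_\phi(q^{(n)})\ge V_\phi(q)+\varepsilon .\tag{7}$$
Since $\partial_{\Delta_l}\Psi\le0$, we also have $\mathbb E\langle R_{12}\mathbf 1\{a^1\wedge a^2\ge l\}\rangle\ge Q_l$. The event here has probability $1-m_l$ by (F1). Among events of that probability, the upper tail of $R_{12}$ maximizes the integral. Hence
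$$\int_u^1\bar q\ \ge\ \int_u^1q\qquad\text{for }u=m_1,\dots,m_r .$$
The inequality is trivial at $u=1$, and it holds at $u=0$ because $\bar q\ge0=q_0$. Its left side is concave and its right side is linear between these points, so it holds for every $u$. Proposition 1 now contradicts (7). Thus $t=0$ at the maximizer for all large $N$.

*Step 3: the value at $t=0$.* Define $d_0=1/\lambda_0$, $d_l=d_{l-1}+m_l\Delta_l$ and $b=d_r$. The function $I(z)=\int e^{\sqrt Nz\cdot w}dw$ increases with $|z|$. Averaging $e^{z\cdot h}$ over $h\sim N(0,I_N/b)$ therefore gives
$$e^{|z|^2/2b}\ge\mathbb P(\chi_N^2\ge bN)\,I(z).$$
The chi-square tail is at least twice the density at $bN$, so
$$\log I(z)\le\frac{|z|^2}{2b}+\frac N2(b-1-\log b)+O(\log N).$$
For a standard normal $h$ and $d>m\Delta$,
$$\frac1m\log\mathbb E\exp\frac{m(u+\sqrt\Delta\,h)^2}{2d}=\frac{u^2}{2(d-m\Delta)}+\frac1{2m}\log\frac d{d-m\Delta}.$$
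Apply (F1) to $\log I$, and use this identity at each level of the monotone recursion. At $t=0$ we obtain
$$\frac{2\Psi}N\le b-\sum_{l\ge1}\Delta_l(1-Q_l)-1-\sum_{l\ge0}n_l\log d_l+o(1).$$
Downward induction gives $\lambda_l+m_lq_l=1-Q_l$. Summation by parts then yields
$$\sum_{l\ge0}n_ld_l\lambda_l=b\lambda_r+\sum_{l\ge1}\big(d_{l-1}(q_l-q_{l-1})-\Delta_l\lambda_l\big)=b-\sum_{l\ge1}\Delta_l(1-Q_l).$$
Consequently
$$\frac{2\Psi}N-2S(q)\le\sum_{l\ge0}n_l\big(d_l\lambda_l-1-\log(d_l\lambda_l)\big)+o(1)\le o(1),$$
because the term $l=0$ vanishes and the other $n_l$ are negative.

Evaluating $\Psi$ at $(\alpha,0,\mathbf 1)$ bounds the free energy by $\alpha(V_\phi(q)+\varepsilon)+S(q)+o(1)$. This proves the upper bound.

*Step 4: the lower bound.* Set $\Delta=0$. Let $f_N$ and $\tilde f_N$ be the values of $f$ in dimension $N$ with Poisson means $\alpha N$ and $\alpha(N-1)$. Let $\langle\cdot\rangle$ refer to the second system.

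Fix $\sigma>0$, put $\chi(b)=e^{-b^2/2\sigma^2}$, and take an independent $h\sim N(0,I_N)$. Slice the sphere according to $\tau=w\cdot h/|h|$, and let $Z(\tau)$ be the partition function of a slice under its uniform probability.

On a slice, an overlap $R$ of $S^{N-2}$ becomes $(1-\tau^2)R+\tau^2$. This changes it by at most $2\tau^2$ and preserves the diagonal. Gaussian interpolation therefore gives
$$\mathbb E\log Z(\tau)\ge\mathbb E\log Z(0)-(\alpha L^2N+Cs^2)\tau^2 .$$
Moreover $\mathbb E\log Z(0)=f_{N-1}+o(1)$, since $s^2$ changes by $o(1)$ from $N-1$ to $N$.

Now apply Jensen's inequality to the law of $\tau$ tilted by $\chi(|h|\tau)$. As $\sqrt N\tau$ is asymptotically standard normal, the normalizing constant tends to $\sigma/\sqrt{1+\sigma^2}$, and the tilted mean of $N\tau^2$ tends to $\sigma^2/(1+\sigma^2)$. The logarithm of the former lies in $[-|h|^2/(2N\sigma^2),0]$ and the latter is at most one, so expectations converge too. Uniformly in $x$,
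$$\tilde f_N-f_{N-1}\ge\log\frac\sigma{\sqrt{1+\sigma^2}}-\mathbb E\log\langle\chi(h\cdot w)\rangle-\alpha L^2\sigma^2-o(1).\tag{8}$$
Direct Gaussian integration in (1) gives
$$V_{\log\chi}(q)=\log\sigma-\frac12\sum_ln_l\log(\sigma^2+\lambda_l)=\log\frac\sigma{\sqrt{1+\sigma^2}}-S\Big(\frac q{1+\sigma^2}\Big).\tag{9}$$

Take $x$ uniform on $[1,2]^{\mathbb N}$. By (5), the averages of $\partial_{x_j}^2\tilde f_N$ and $D_j$ are $O(s^2)$ and $O(s^2y^2)$. By (6), there are sets of $x$, with probability tending to one, on which each $e_j$ tends to zero uniformly.

Choose any sequence of $x$ from these sets, and any subsequence along which the overlaps converge. The difference $f_N-\tilde f_N$ adds a Poisson$(\alpha)$ number of objects. So (4), (8) and (9) give
$$\liminf(f_N-f_{N-1})\ge\lim_n\Big\{\alpha V_\phi(q^{(n)})+S\Big(\frac{q^{(n)}}{1+\sigma^2}\Big)\Big\}-\alpha L^2\sigma^2 .$$
By Proposition 1, the right side is at least $\inf_q\{\alpha V_\phi+S\}-2\alpha L^2\sigma^2$.

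For the remaining $x$, the increment is bounded below by a constant, by (8) and the boundedness of $\phi$. Average over $x$, sum the increments in $N$, and let $\sigma\to0$. ∎

## 4 From small loss to exact agreement

A free energy cannot see $o(N)$ violated constraints, whereas satisfiability allows none. The next result repairs them with a small fraction of unused coordinates. Its two net estimates are of the kind used for incompressible vectors by Rudelson and Vershynin (2008).

Stack all $M=kP$ views into $X\in\mathbb R^{M\times N}$. We write $\circ$ for the entrywise product and $u_-$ for the negative part of $u$.

**Proposition 3 (Exact repair).** *Fix $\alpha>0$ and $0<\varepsilon<1/3$, and let $P=\lfloor\alpha N\rfloor$ and $n=\lfloor(1-3\varepsilon)N\rfloor$. There is $\delta>0$ for which the following holds with probability tending to one. Suppose that $\xi\in\{\pm1\}^M$ and a unit vector $w$ supported on the first $n$ coordinates satisfy*
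$$|(\xi\circ Xw)_-|\le\delta\sqrt N .$$
*Then for every $X'$ with $\|X'-X\|\le\delta\sqrt N$, some unit $w'$ has $\xi_j(X'w')_j\ge\delta$ for all $j$.*

*Proof.* For suitable $c,C>0$, three properties hold with probability tending to one.

- **(a)** $\|X\|\le C\sqrt N$.
- **(b)** For every unit $w$ supported on the first $n$ coordinates, at most $(1-2\varepsilon)N$ entries of $Xw$ lie in $[-c,c]$.
- **(c)** $|X^\top u|\ge c\sqrt N|u|$ whenever $u$ has at most $(1-\varepsilon)N$ nonzero entries.

Property (a) is the usual Gaussian norm bound. If (a) holds and (b) fails, then some point of a $c$-net of $S^{n-1}$ has image of norm at most $C'c\sqrt N$ on some set of $\lceil(1-2\varepsilon)N\rceil$ rows. That image is Gaussian with covariance at least $\lambda_{\min}(\Gamma)I$. A union bound gives probability at most $2^M(3/c)^n(C''c)^{(1-2\varepsilon)N}$. A net of sparse unit vectors likewise bounds the failure probability of (c) by $2^M(3/c)^{(1-\varepsilon)N}(C''c)^N$. Both bounds vanish for small $c$.

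Suppose that no $w'$ exists. By the minimax theorem, some $u\ge0$ with $|u|=1$ satisfies $|X'^\top(\xi\circ u)|\le\delta\|u\|_1$. Hence
$$|X^\top(\xi\circ u)|\le\delta(\sqrt M+\sqrt N).\tag{10}$$
Let $\tau=c/(2c+2C)$ and $J=\{j:u_j>\tau/\sqrt M\}$, so that $|u_{J^c}|\le\tau$. If $|J|\le(1-\varepsilon)N$, then (a) and (c) make the left side of (10) at least $c\sqrt N/2$. This is impossible for small $\delta$.

Thus $|J|>(1-\varepsilon)N$. By (b), at least $\varepsilon N$ indices of $J$ have $|(Xw)_j|>c$. It follows that
$$\frac{\varepsilon c\tau N}{\sqrt M}\le\sum_ju_j|(Xw)_j|=w\cdot X^\top(\xi\circ u)+2u\cdot(\xi\circ Xw)_-\le\delta(\sqrt M+3\sqrt N),$$
which again fails for small $\delta$. ∎

**Theorem 4 (The data-driven threshold).** *Fix $k\ge2$ and $\Gamma\succ0$, and let $P=\lfloor\alpha N\rfloor$. In both the Gaussian and the rigid model, the following hold with probability tending to one.*

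1. *If $\alpha<\alpha_\star$, the sample is satisfiable, by a unit classifier with margin at least $\delta(\alpha,\Gamma)>0$ on every view.*
2. *If $\alpha>\alpha_\star$, the sample is not satisfiable.*

*Proof.* The matrices of the two models differ by $o(\sqrt N)$ in norm with probability tending to one, because $\max_\mu\|Z_\mu Z_\mu^\top/N-I\|\to0$ in probability.

Put $d(x)=\operatorname{dist}(x,K)$ and $\ell=\min(1,d)$. Let $Z_\beta$ be the partition function for $\phi=-\beta\ell$, and let $F(\alpha,\beta)\le0$ be its limit in Theorem 2. For each path, $V_{-\beta\ell}(q)$ decreases to $V_K(q)$ as $\beta\to\infty$. Exchanging the two infima gives
$$\mathcal G(\alpha)=\inf_\beta F(\alpha,\beta).\tag{11}$$
Call $\alpha$ *soft* if $F(\alpha,\beta)/\beta\to0$. By (11), $\mathcal G(\alpha)>-\infty$ implies that $\alpha$ is soft. We prove three further implications.

*(A) If $\alpha'$ is soft and $\alpha<\alpha'$, then the conclusion of part 1 holds at $\alpha$.*

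Choose $\varepsilon$ with $\alpha/(1-3\varepsilon)=\alpha'$, and consider the Gibbs measure on the first $n$ coordinates. Convexity in $\beta$ gives $\beta\langle\sum_\mu\ell(X_\mu w)\rangle\le-\log Z_\beta$. Hence
$$\limsup_N\mathbb E\langle\ell(X_1w)\rangle\le-\frac{F(\alpha',\beta)}{\alpha'\beta}.$$
The Gibbs measure is obtained from the one without object 1 through the weight $e^{-\beta\ell(X_1w)}$, which is nonincreasing in $d(X_1w)$. Such a weight cannot raise the mean of a nondecreasing function of $d(X_1w)$. Since $d(x)\le|x|$, for every $T\ge1$,
$$\mathbb E\langle d(X_1w)^2\rangle\le T^2\,\mathbb E\langle\ell(X_1w)\rangle+\mathbb E\big[|g|^2\mathbf 1\{|g|>T\}\big].$$
Letting $N$, then $\beta$, then $T$ tend to infinity shows that $\mathbb E\min_w\sum_\mu d(X_\mu w)^2=o(N)$.

At a minimizer, give all views of an object the sign of the nearer orthant. The resulting $\xi$ satisfies $|(\xi\circ Xw)_-|^2=\sum_\mu d(X_\mu w)^2$. Proposition 3 now gives the claim in both models.

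*(B) If the conclusion of part 1 holds at $\alpha$ in the Gaussian model, then $\mathcal G(\alpha)>-\infty$.*

More generally, suppose that $\|X\|\le C\sqrt N$, that a unit $w'$ has $\xi_j(Xw')_j\ge\kappa$ for all $j$, and that $0\le\kappa'<\kappa$. Let $h\sim N(0,I_N)$. By Šidák's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So for a large constant $C'$, the event
$$\|Xh\|_\infty\le C'\sqrt N,\qquad |h|\le C'\sqrt N$$
has probability at least $2^{-M-1}$.

On this event, for a large constant $T$, the vector $h+T\sqrt Nw'$ lies in the cone
$$\{w:\xi_j(Xw)_j>\kappa'|w|\ \text{for all } j\}.$$
Removing the shift by Cauchy–Schwarz shows that this cone has measure at least $4^{-M-1}e^{-T^2N}$. With $\kappa'=0$ we get $Z_\beta\ge e^{-CN}$ for every $\beta$. Concentration and (11) finish the proof of (B).

*(C) If the probability of satisfiability at $\alpha$ does not tend to zero in one of the models, then $\alpha$ is soft.*

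A solution $w$ in either model has $\sum_\mu\ell(X_\mu w)=o(N)$. For $\beta\ge1$, the cap of radius $1/\beta$ around it has measure at least $(c/\beta)^N$. On that cap, $\|X\|\le C\sqrt N$ gives $\beta\sum_\mu\ell\le CN+o(N)$. By concentration, $F(\alpha,\beta)\ge-C-\log\beta$.

For part 1, choose $\alpha'\in(\alpha,\alpha_\star)$. It is soft, so (A) applies. If part 2 failed at $\alpha>\alpha_\star$, then (C), (A) and (B) would give $\mathcal G>-\infty$ on $(\alpha_\star,\alpha)$, contradicting (3). ∎

Rotondo, Pastore and Gherardi also predicted a transition for single points classified with a margin and free labels. Let $\mathcal G_\kappa$ denote (3) with $k=1$ and $K=\{|x|\ge\kappa\}$.

**Corollary 5 (Largest margin without labels).** *For independent $x_\mu\sim N(0,I_N)$ and every $\alpha>0$,*
$$\max_{|w|=1}\min_{\mu\le\alpha N}|x_\mu\cdot w|\;\longrightarrow\;\sup\big(\{0\}\cup\{\kappa>0:\mathcal G_\kappa(\alpha)>-\infty\}\big)$$
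*in probability.*

*Proof.* Suppose that $\alpha$ is soft for this $K$. Since $d\le\kappa$, the energy bound in (A), now in all $N$ coordinates, gives a unit $w$ and signs $\xi$ with $|(\xi\circ Xw-\kappa\mathbf 1)_-|=o(\sqrt N)$.

Let $u$ be a probability vector with $|X^\top(\xi\circ u)|\le\kappa$. Outside its $\lfloor N/2\rfloor$ largest entries it has norm at most $2/\sqrt N$. Properties (a) and (c) then give $|u|\le C/\sqrt N$. Hence
$$|X^\top(\xi\circ u)|\ge u\cdot(\xi\circ Xw)\ge\kappa-o(1).$$
By the minimax theorem, the margin $\kappa-o(1)$ is attained. This proves the lower bound.

Conversely, suppose that the margin $\kappa$ is attained with probability not tending to zero. The proof of (C) shows that $\alpha$ is soft, so the margin $\kappa-o(1)$ is attained with probability tending to one. The cone estimate in (B) gives $\mathcal G_{\kappa'}(\alpha)>-\infty$ for all $0<\kappa'<\kappa$. ∎

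## 5 Mean counts and small objects

We now compare $\alpha_\star$ with the counting prediction. Let $\mathcal N_{N,P}$ be the number of admissible dichotomies. Let $\mathcal O=\Gamma^{-1/2}[0,\infty)^k$, and let $d_\pm$ be the distances from a standard Gaussian vector in $\mathbb R^k$ to $\pm\mathcal O$. For $0<z\le1$ and $y=z^{-2}-1$, define
$$\Theta(z)=\mathbb E\big[e^{-yd_+^2/2}+e^{-yd_-^2/2}\big],\qquad\Lambda(z)=\mathbb E\max\big(e^{-yd_+^2/2},e^{-yd_-^2/2}\big).$$
The function $\Theta$ increases from $\psi$ to $2$. Put
$$\alpha_{\rm count}=\min_{z:\,\Theta(z)<1}\frac{\log z}{\log\Theta(z)}.$$
The minimum is attained because the ratio diverges at both ends of its interval.

**Theorem 6 (The count always overshoots).** *Fix $k\ge2$ and $\Gamma\succ0$.*

1. *For $\alpha>1/k$, the mean $\mathbb E\mathcal N_{N,\lfloor\alpha N\rfloor}$ grows exponentially if $\alpha<\alpha_{\rm count}$ and decays exponentially if $\alpha>\alpha_{\rm count}$.*
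2. *The threshold satisfies*
$$\frac1k\le\alpha_\star\le\inf_{0<z<1}\frac{\log z}{\log\Lambda(z)}<\alpha_{\rm count}.\tag{12}$$

*Proof.* We use three facts about the intrinsic volumes $v_j$ of a closed convex cone in $\mathbb R^M$ (Amelunxen et al., 2014; McCoy and Tropp, 2014):

- The squared distance from a standard Gaussian vector to the cone is $\chi_j^2$ with weight $v_{M-j}$.
- Intrinsic volumes convolve under products of cones.
- If the cone is not a subspace, a Haar $N$-plane meets it nontrivially with probability $2\sum_{i\ge1\text{ odd}}v_{M-N+i}$.

The first fact gives $\Theta(z)=2\sum_jv_{k-j}(\mathcal O)z^j$, and all these coefficients are positive. After whitening, the range of $X$ is a Haar $N$-plane in $\mathbb R^{kP}$. Up to a null event, a dichotomy is admissible exactly when this plane meets the corresponding product of cones $\pm\mathcal O$ nontrivially. Summing over dichotomies gives
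$$\mathbb E\mathcal N_{N,P}=2\sum_{i\ge1\text{ odd}}[z^{N-i}]\,\Theta(z)^P.\tag{13}$$
By the local form of Cramér's theorem, its exponential rate is $\min_{0<z\le1}\{\alpha\log\Theta(z)-\log z\}$. This proves part 1.

When $kP<N$, the matrix $X$ is onto and the sample is satisfiable. Theorem 4 therefore gives $\alpha_\star\ge1/k$.

For the upper bound, take the path with $r=1$, $q_1=1-\eta$ and $m_1=y\eta$, and let $\eta\to0$. Then $m_1S(q)\to\log(1/z)$. In whitened coordinates, the inner expectation in (1) is at most
$$\mathbb P\Big(\chi_k^2\ge\frac{1-\eta}\eta\min(d_+,d_-)^2\ \Big|\ d_\pm\Big).$$
Its $m_1$-th power tends to $\exp(-y\min(d_+,d_-)^2/2)$, so $\limsup m_1V_K(q)\le\log\Lambda(z)$. As $m_1\to0$, we conclude that $\mathcal G(\alpha)=-\infty$ whenever $\alpha\log\Lambda(z)<\log z$.

Finally, $\Lambda(z)<\Theta(z)$ for every $z$. Evaluating at the minimizer that defines $\alpha_{\rm count}$ gives the strict inequality. ∎

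The gap in (12) has a simple source. The count adds the contributions of an object's two labels, while a classifier needs only the better one.

For pairs with overlap $\rho$, we have $\psi=1-\arccos(\rho)/\pi$, and integration in polar coordinates gives
$$\Theta(z)=\psi+z+(1-\psi)z^2,\qquad\Lambda(z)=\psi+\frac{2z}\pi\arctan\Big(\frac1z\sqrt{\frac{1-\rho}{1+\rho}}\Big).$$
By (13), the mean count obeys the recursion with coefficients $\psi,1,1-\psi$ of Rotondo, Cosentino Lagomarsino and Gherardi (2020). At $\rho=0$ it starts to decay at $\alpha_{\rm count}\approx4.54$, whereas $z=1/4$ in (12) gives $\alpha_\star<4.07$.

The relative gap closes as the objects shrink.

**Theorem 7 (Universal law for small objects).** *There are absolute constants $p_0,C>0$ such that, for every $k$ and $\Gamma$ with $p\le p_0$,*
$$\log\frac1p-C\le p\,\alpha_\star<p\,\alpha_{\rm count}\le\log\frac1p+\log\log\frac1p+C.$$

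*Proof.* Intrinsic volumes sum to one, so $\Theta(z)\le1-p+2z$. Hence $\alpha_{\rm count}\le\log(1/z)/(p-2z)$ for $z<p/2$. Taking $z=p/(4\log(1/p))$ gives the upper bound.

For the lower bound, write $g_j=\Gamma_{1j}(g_1+t_j)$, with $t$ independent of $g_1$ and $t_1=0$. This is possible because $\arccos\Gamma_{1j}\le\pi p$, which also bounds the standard deviation of $t_j$ by $\tan(\pi p)\le4p$.

Put $W_\pm=\max_j(\mp t_j)\ge0$. These two variables have the same law, and
$$g\notin K\iff-W_-\le g_1\le W_+ .$$
Thus $p=\mathbb P(|g_1|\le W_+)$, so the median of $W_+$ is at most $Cp$. Gaussian concentration gives $\mathbb EW_\pm^2\le Cp^2$.

Consider two classifiers with overlap $R$, and put $\omega=\sqrt{1-R^2}$. Their values on the first view have joint density at most $1/(2\pi\omega)$ and are independent of their vectors $t$. So they both split an object with probability at most $Cp^2/\omega$.

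Let $\gamma(R)$ be the covariance of the two splitting events. Since $K=-K$, the Hermite expansion makes $\gamma$ a power series in $R^2$ with nonnegative coefficients and no constant term. Hence $\gamma(R)\le2R^2\gamma(2^{-1/2})$ for $R^2\le1/2$. Combining the two ranges of $R$, there is an absolute $A\ge1$ with
$$\frac{\gamma(R)}{\psi^2}\le Ap^2\,\frac{1-\omega^2}\omega .$$

Set $\omega_0=Ap<1$ and $\alpha_0=\log(1/\omega_0)/\log(1/\psi)$. We claim that
$$\alpha_0\log\big(1+\gamma(R)/\psi^2\big)\le\log(1/\omega)\qquad\text{for all }R.\tag{14}$$
For $\omega\le\omega_0$, this follows from $1+\gamma/\psi^2\le1/\psi$. For $\omega\ge\omega_0$, the left side is at most $\omega_0\log(1/\omega_0)(1-\omega^2)/\omega$. That suffices, because $\omega\log(1/\omega)/(1-\omega^2)$ is increasing.

Let $\mathcal V$ be the spherical measure of the solution set for $P=\lfloor\alpha_0(N-3)\rfloor$. Then $\mathbb E\mathcal V=\psi^P$. The overlap of two uniform points has density $O(\sqrt N)\,\omega^{N-3}$, so (14) gives
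$$\frac{\mathbb E\mathcal V^2}{(\mathbb E\mathcal V)^2}=\mathbb E_R\big(1+\gamma(R)/\psi^2\big)^P=O(\sqrt N).$$
By Paley–Zygmund, $\mathcal V\ge\psi^P/2$ with probability at least $c/\sqrt N$. Since $Z_\beta\ge\mathcal V$, the concentration in Theorem 2 and (11) imply $\mathcal G(\alpha_0)\ge\alpha_0\log\psi$. Thus $\alpha_\star\ge\alpha_0$, and $p\alpha_0\ge\log(1/p)-C$. ∎

## 6 Limitations and conclusion

The number of views is fixed as $N\to\infty$, their overlap matrix is nonsingular, and the objects are independent and isotropically oriented. The threshold is exact but variational. We do not give a closed form, or determine how many levels a near-optimal path needs. We also do not compute the typical number of admissible dichotomies below the threshold.

Within this model the data-driven transition exists, lies at the value (3), and always precedes the point given by the mean count. For small objects, ruling out chance agreement takes $(1+o(1))\,Np^{-1}\log(1/p)$ objects, and additional views matter to first order only through $p$.
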